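\documentclass[a4paper,UKenglish]{lipics-v2021}
\hideLIPIcs
\nolinenumbers
\usepackage{amsmath,amsfonts}

\newcommand{\MDP}{\mathcal{M}}
\newcommand{\Act}{\mathit{Act}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Init}{\mathsf{Init}}
\newcommand{\Cert}{\mathcal{C}}
\newcommand{\Next}{\textnormal{\textsc{Next}}}

\title{Omega-regular Certificates for MDPs under Distributionally Memoryless Strategies: A Short Proof of Soundness and Completeness}
\author{Claude}{}{}{}{}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Distributional Certificates}
\authorrunning{Claude}
\Copyright{Claude}
\ccsdesc[500]{Theory of computation~Verification by model checking}
\keywords{MDPs, distributional objectives, B\"uchi automata, ranking functions}

\begin{document}
\maketitle

\begin{abstract}
Once a strategy is fixed, a Markov decision process (MDP) moves probability mass between its states deterministically. Akshay, Neysari and \v{Z}ikeli\'c introduced distributional certificates for $\omega$-regular properties of this evolution. Their main theorem concerns a finite MDP under a distributionally memoryless strategy. It says that a specification given by a non-deterministic B\"uchi automaton holds from every distribution in a given initial set exactly when a certificate exists.

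We prove this theorem in two short paragraphs, directly from the definitions. The rank of an automaton state and a distribution is the earliest time at which an accepting run from them visits an accepting state. Deleting the first state of an optimal run then verifies both B\"uchi ranking conditions. The rank is the classical distance to acceptance, but the argument needs no product construction, successor operator or fixed point, and its invariant is trivial. It also closes a gap in the original completeness proof, whose construction can fail for every enumeration of the automaton states.
\end{abstract}

\section{Introduction}\label{sec:intro}

A Markov decision process (MDP) with a strategy can be read in two ways. It generates a random path of states, which is the usual reading in model checking~\cite{BK08}. It also generates a single sequence of probability distributions, one for each time step. The second reading suits questions about a population, such as whether most of a robot swarm gathers in a target area again and again. Requirements on this sequence are called \emph{distributional specifications}.

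Akshay, Neysari and \v{Z}ikeli\'c~\cite{ANZ25} gave a proof rule for distributional $\omega$-regular specifications. A \emph{distributional certificate} consists of a ranking function and an invariant, both defined on pairs of an automaton state and a distribution. Their main theorem~\cite[Theorem~9]{ANZ25} states that the rule is sound and complete for finite MDPs under distributionally memoryless strategies. The set of initial distributions is arbitrary, and the B\"uchi automaton may be non-deterministic.

Completeness is the delicate direction. Each initial distribution comes with an accepting run, but different runs may pass through the same pair and continue differently. A ranking function must give that pair one value. The proof in~\cite{ANZ25} therefore builds a product transition system and relates its paths to automaton runs. It then fixes a successor of each pair, closes the initial pairs under this choice, and counts the steps to acceptance. This requires the chosen successors to lead to an accepting state, which they need not do (Example~\ref{ex:gap}).

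In this paper, we prove the theorem without reconciling the runs. We take a minimum over all of them:
\[
  \text{rank}(q,\mu)=\text{the earliest time at which some accepting run from $(q,\mu)$ is in an accepting state.}
\]
This number exists whenever an accepting run does. The only fact needed about it is that an accepting run stays accepting when its first state is deleted. The resulting function is independent of the initial set, so it serves both the universal and the existential form of the theorem. Our subject is the proof rule alone. We do not revisit the template-based algorithms of~\cite{ANZ25}, and we do not claim that our ranking function is affine or computable.

\smallskip\noindent{\bf Related work.} The theorem and the notion of certificate are due to~\cite{ANZ25}, which extends certificates for distributional safety and reach-avoidance~\cite{ACMZ23,ACMZ24}. Our soundness argument is the standard descent argument for ranking functions~\cite{Floyd67}, used in~\cite{ANZ25} as well.

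The closest earlier result is that of Chatterjee et al.~\cite[Theorem~1]{CGGKZ24}. They show that a transition system has a B\"uchi run if and only if it has an existential B\"uchi ranking function, which is required to be non-negative at \emph{some} initial state. They describe such functions as overestimates of the distance to the accepting set, and they remark that non-deterministic automata can be used to verify a deterministic system with one initial state. The theorem considered here needs one function for \emph{all} initial distributions. We use none of their results, and we have not compared our argument with the proof in their appendix.

Ranking by distance to a target is classical. It underlies the attractor ranks for reachability and B\"uchi games~\cite{Thomas95,Mazala02}, and passing to the tail of an optimal run is Bellman's principle of optimality~\cite{Bellman57}. We claim neither idea. Our contribution is to define the rank directly on accepting runs, which removes the auxiliary steps listed in Section~\ref{sec:comparison}, and to repair the completeness proof. In the state-based probabilistic setting, Abate et al.~\cite{ACGMR26} similarly obtain certificates from value functions, under bounds on expected hitting times or visit counts.

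\section{Preliminaries}\label{sec:prelims}

We write $\Delta(X)$ for the set of probability distributions on a finite set $X$, and $\mathbb{N}_0$ for the non-negative integers.

\smallskip\noindent{\bf MDPs.} An MDP $\MDP=(S,\Act,P)$ has finite sets $S$ of states and $\Act$ of actions. Each state $s$ has a non-empty set $\Act(s)\subseteq\Act$ of available actions. Playing $a\in\Act(s)$ in $s$ draws the next state from $P(s,a)\in\Delta(S)$.

\smallskip\noindent{\bf $\omega$-regular specifications.} Let $\AP$ be a finite set of atomic propositions. A \emph{non-deterministic B\"uchi automaton (NBA)} $N=(Q,2^{\AP},\delta,q_0,F)$ has a finite state set $Q$, a transition function $\delta\colon Q\times2^{\AP}\to2^Q$, an initial state $q_0$ and a set $F\subseteq Q$ of accepting states. A \emph{run from $q$} on a word $\sigma_0\sigma_1\dots$ is a sequence $r_0r_1\dots$ with $r_0=q$ and $r_{i+1}\in\delta(r_i,\sigma_i)$ for all $i\in\mathbb{N}_0$. The run is \emph{accepting} if $r_i\in F$ for infinitely many $i$. The NBA accepts a word if it has an accepting run from $q_0$ on that word.

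\section{Problem Statement}\label{sec:problem}

We recall the setting of~\cite{ANZ25}.

\smallskip\noindent{\bf Distributionally memoryless strategies.} Such a strategy $\pi$ plays action $a\in\Act(s)$ in state $s$ with a probability $\pi(s,a)(\mu)$ that depends on the past only through the current distribution $\mu$. It defines a map $\MDP^\pi\colon\Delta(S)\to\Delta(S)$ by
\[
  \MDP^\pi(\mu)=\sum_{s\in S}\ \sum_{a\in\Act(s)}\mu(s)\cdot\pi(s,a)(\mu)\cdot P(s,a).
\]
Starting from $\mu_0$, the successive state distributions are given by $\mu_{i+1}=\MDP^\pi(\mu_i)$. This recurrence is all that we use about $\MDP$ and $\pi$.

\smallskip\noindent{\bf Distributional $\omega$-regular specifications.} Each proposition in $\AP$ is an arithmetic inequality in the probabilities $\mu(s)$. Let $L(\mu)\subseteq\AP$ be the set of propositions that hold at $\mu$. The \emph{word of $\mu_0$} is $w(\mu_0)=L(\mu_0)L(\mu_1)L(\mu_2)\dots$. By the recurrence above,
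\begin{equation}\label{eq:shift}
  w(\mu)=L(\mu)\;w(\MDP^\pi(\mu))\qquad\text{for all }\mu\in\Delta(S).
\end{equation}
A specification $\varphi$ is given by an NBA $N^\varphi=(Q,2^{\AP},\delta,q_0,F)$. It is \emph{satisfied from $\mu$} under $\pi$ if $N^\varphi$ accepts $w(\mu)$.

\smallskip\noindent{\bf Problem statement.} Given $\MDP$, $\pi$, $\varphi$ and any set $\Init\subseteq\Delta(S)$, we want to certify that $\varphi$ is satisfied from every $\mu\in\Init$.

\begin{example}[Running example]\label{ex:running}
Take an MDP with one action and two absorbing states $A$ and $B$, so that $\MDP^\pi$ is the identity. Let $\Init$ consist of the point masses $\mathbf{1}_A$ and $\mathbf{1}_B$, and let the only proposition $p$ be $\mu(A)-\frac12\geq0$. The NBA has states $q_0,x,y,f$, accepting set $F=\{f\}$, and the following transitions:
\[
\begin{array}{c|cccc}
  \delta & q_0 & x & y & f\\ \hline
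  \{p\} & \{x,y\} & \{x,y\} & \{f\} & \{f\}\\
  \emptyset & \{x,y\} & \{f\} & \{x,y\} & \{f\}
\end{array}
\]
The run $q_0\,y\,f^\omega$ accepts $w(\mathbf{1}_A)=\{p\}^\omega$, and the run $q_0\,x\,f^\omega$ accepts $w(\mathbf{1}_B)=\emptyset^\omega$. So the specification holds from both initial distributions.
\end{example}

\section{Certificates for Distributional $\omega$-regular Specifications}\label{sec:certificate}

Throughout this section, $\MDP$, $\Init$, $\pi$ and $N^\varphi$ are as in Section~\ref{sec:problem}.

\subsection{Distributional Certificates}\label{sec:definition}

\begin{definition}[Distributional certificate~{\cite[Definition~8]{ANZ25}}]\label{def:certificate}
Let $\Cert\colon Q\times\Delta(S)\to\mathbb{R}$ and $I\subseteq Q\times\Delta(S)$. Call a pair $(q,\mu)$ \emph{certified} if $\Cert(q,\mu)\geq0$ and $(q,\mu)\in I$. Then $(\Cert,I)$ is a \emph{distributional certificate} if it meets two conditions:
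\begin{itemize}
  \item \emph{Initial condition.} The pair $(q_0,\mu)$ is certified for every $\mu\in\Init$.
  \item \emph{B\"uchi ranking condition.} For every certified $(q,\mu)$ there is $q'\in\delta(q,L(\mu))$ such that $(q',\MDP^\pi(\mu))$ is certified and, if $q\notin F$,
  \[ \Cert(q',\MDP^\pi(\mu))\leq\Cert(q,\mu)-1. \]
\end{itemize}
\end{definition}

\begin{remark}[Relation to the original formulas]
In~\cite{ANZ25}, the cases $q\in F$ and $q\notin F$ are separate formulas, stated for each letter $\sigma$ with a guard that holds exactly when $\sigma=L(\mu)$. The disjunction over $q'\in\delta(q,\sigma)$ is printed in front of the implication, while the accompanying text asks for a suitable successor whenever the premise holds. The two readings are equivalent when all sets $\delta(q,\sigma)$ are non-empty. Otherwise an empty disjunction in front would be false and would exclude every certificate. We follow the text, so our automata may have missing transitions.
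\end{remark}

\subsection{Soundness and Completeness}\label{sec:proof}

\begin{theorem}[Soundness and completeness~{\cite[Theorem~9]{ANZ25}}]\label{thm:main}
Let $\MDP$ be a finite MDP, $\Init\subseteq\Delta(S)$, $\pi$ a distributionally memoryless strategy, and $\varphi$ a distributional specification given by an NBA. A distributional certificate exists if and only if $\varphi$ is satisfied under $\pi$ from every distribution in $\Init$.
\end{theorem}

\begin{proof}
\emph{Soundness.} Let $(\Cert,I)$ be a certificate and $(r_0,\mu_0)$ a certified pair. Applying the B\"uchi ranking condition repeatedly gives a run $r_0r_1\dots$ on $w(\mu_0)$ whose values $c_i=\Cert(r_i,\mu_i)$ are non-negative and satisfy $c_{i+1}\leq c_i-1$ whenever $r_i\notin F$. Non-negative numbers cannot drop by $1$ at every step from some point on, so the run is accepting. By the Initial condition, this applies to $r_0=q_0$ and every $\mu_0\in\Init$.

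\smallskip\noindent\emph{Completeness.} Take $I=Q\times\Delta(S)$ and
\begin{equation}\label{eq:rank}
  \Cert^*(q,\mu)=\min\{\,n\in\mathbb{N}_0\mid r_n\in F\text{ for some accepting run $r$ from $q$ on }w(\mu)\,\},
\end{equation}
with value $-1$ if the set is empty. Every accepting run visits $F$, so $(q,\mu)$ is certified exactly when there is an accepting run from $q$ on $w(\mu)$. The Initial condition is thus the hypothesis that $\varphi$ is satisfied. Now let $(q,\mu)$ be certified, and let the run $r$ attain the minimum $n$ in~\eqref{eq:rank}. Then $r_1\in\delta(q,L(\mu))$, and by~\eqref{eq:shift} the tail $r_1r_2\dots$ is an accepting run on $w(\MDP^\pi(\mu))$. Hence $(r_1,\MDP^\pi(\mu))$ is certified. If $q\notin F$, then $n\geq1$ and the tail is in $F$ at position $n-1$, so $\Cert^*(r_1,\MDP^\pi(\mu))\leq n-1=\Cert^*(q,\mu)-1$.
\end{proof}

\begin{example}\label{ex:rank}
In Example~\ref{ex:running}, the values of $\Cert^*$ at $q_0,x,y,f$ are $2,2,1,0$ when $\mu$ satisfies $p$, and $2,1,2,0$ when it does not.
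\end{example}

\begin{remark}[The existential problem]\label{rmk:existential}
The variant in~\cite{ANZ25} that asks for satisfaction from \emph{some} $\mu\in\Init$ imposes the Initial condition for some $\mu\in\Init$. The proof above covers it with the same $\Cert^*$ and $I$. Indeed, soundness was argued one initial pair at a time, and $\Init$ played no part in checking the B\"uchi ranking condition for $\Cert^*$.
\end{remark}

\subsection{Comparison with Earlier Arguments}\label{sec:comparison}

\noindent{\bf The original proof.} The completeness proof in~\cite{ANZ25} works in a product transition system (Definition~5 and Proposition~7 there). It enumerates $Q$ and sets $\Next(q,\mu)=(q',\MDP^\pi(\mu))$, where $q'$ is the first state in the enumeration for which this step lies on an accepting path. The invariant is the closure of the initial pairs under $\Next$, and the rank counts applications of $\Next$ until $F$ is reached. Each such step keeps acceptance possible, but the steps together may postpone it forever.

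\begin{example}[No enumeration suffices]\label{ex:gap}
Return to Example~\ref{ex:running}, and suppose first that $x$ precedes $y$ in the enumeration. On $w(\mathbf{1}_A)$, both $q_0$ and $x$ have successor set $\{x,y\}$, and $q_0\,x\,x\,y\,f^\omega$ is an accepting run. Therefore
\[
  \Next(q_0,\mathbf{1}_A)=(x,\mathbf{1}_A)\qquad\text{and}\qquad\Next(x,\mathbf{1}_A)=(x,\mathbf{1}_A).
\]
The iteration never reaches $f$, and the rank of the initial pair $(q_0,\mathbf{1}_A)$ is undefined. If $y$ precedes $x$, the run $q_0\,y\,y\,x\,f^\omega$ on $w(\mathbf{1}_B)$ shows in the same way that the iteration from $(q_0,\mathbf{1}_B)$ stays at $(y,\mathbf{1}_B)$.
\end{example}

The example affects the construction only, and Theorem~\ref{thm:main} confirms the statement. In our proof, the successor is read off a run that attains the minimum, so its rank is smaller at non-accepting states. No separate argument that the choices lead to $F$ is needed.

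\smallskip\noindent{\bf The classical route.} One can also obtain the theorem by treating the product as a one-player B\"uchi game~\cite{Thomas95,Mazala02}. One first isolates the winning region, by a nested fixed point or as the set of pairs with an accepting path. One then checks that every winning pair has a winning successor, and that it reaches $F$ inside the region. Finally, one ranks by distance inside the region, checks the decrease, and translates product paths back to runs. This produces the same function $\Cert^*$, since a path to an accepting pair in the winning region extends to an accepting run. The saving over this route is smaller than over the original proof, and it lies in the verification. In~\eqref{eq:rank}, the region and the distance are one definition, finiteness is immediate, and a single tail supplies both the successor and the decrease.

\section{Conclusion}\label{sec:conclusion}

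We gave a direct proof that distributional certificates are sound and complete for finite MDPs under distributionally memoryless strategies, for arbitrary initial sets and non-deterministic B\"uchi automata. Soundness is a descent argument, and completeness takes one minimum and one shift of a run. The proof also shows that the invariant is not needed for completeness of the unrestricted rule. It can matter when certificates must come from a limited class, such as the affine templates of~\cite{ANZ25}, and our argument says nothing about when those exist.

\end{document}
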